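# Exact safe screening for nuclear-norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A safe-screening rule uses an inexact solution to replace a regularized problem by a smaller one with the same solutions. Fan, Fang, and Friedlander showed that the gap-based rule fails to do this for the nuclear norm, and asked whether another rule can. This paper answers the question in two parts. First, discarding directions is impossible. For almost every least-squares instance with a low-rank solution and enough observations, no finite computation with arithmetic and exact singular-value decompositions yields even one nontrivial linear equation satisfied by the solution. Second, exact screening becomes possible if a Schur complement is discarded in place of a subspace. The duality gap and a rank-$r$ partial SVD then certify that an $m\times n$ problem is equivalent to an explicit convex problem in at most $(m+n)r$ variables. Neither uniqueness nor strict complementarity is needed.

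**Keywords** convex analysis, low-rank optimization, safe screening, Schur complement, Galois group.

## 1 Introduction

Atomic-norm regularization seeks a solution that combines a few elements of a known atomic set. Safe screening, introduced by El Ghaoui et al. [8], exploits this structure before the solution is known. For the one-norm, a small duality gap certifies that most coordinates vanish [17]. What remains is an equivalent convex problem about as large as the support of the solution.

Fan, Fang, and Friedlander [9] extended the gap-based rule to general atomic sets, and asked whether it helps when there are infinitely many atoms. For the nuclear norm they found that it does not. The surviving atoms involve all singular vectors at every positive gap, and keeping only the leading ones can lose the solution. They gave an approximation bound instead. They left open the design of safe rules for non-polyhedral sets, and suggested building one from conditional-gradient directions.

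Our first result, Theorem 8, shows that the obstruction applies to every rule that discards directions. For almost every least-squares instance, finding one linear equation satisfied by the solution requires a root of a polynomial of degree at least $2^{\min\{m,n\}}$. The degree required is the same as for solving the problem exactly. This excludes rules based on conditional-gradient directions. It also excludes sequential rules that are given exact solutions for other regularization parameters.

Our second result, Theorems 9 and 10, gives a rule that does work. Lift the variable to a positive semidefinite matrix, and partition it along the leading $r$ singular directions of a dual estimate:

$$W=\begin{bmatrix}W_{11}&W_{12}\\ W_{21}&W_{22}\end{bmatrix}.$$

A subspace rule tries to certify $W_{22}=0$. The duality gap certifies instead that $W_{22}=W_{21}W_{11}^\dagger W_{12}$. The two assertions agree for diagonal matrices, so both generalize one-norm screening. The second is nonlinear, but we show that using it to eliminate $W_{22}$ gives a *convex* problem, once the gradients of the loss are confined to the safe region. The rule applies to all three formulations in [9], and the same idea screens continuous dictionaries.

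## 2 Related work

Zhou and Zhao [23] and Shang and Kong [19] propose subspace-screening rules for nuclear-norm problems. Hsieh and Olsen [14] select active subspaces that are revised as the algorithm runs. Sun and Bach [20] observe that screening may bring no practical benefit for rank-one atoms. Restricting the primal variable to an approximate dual eigenspace gives the approximate recovery guarantees of Ding et al. [5] and Fan et al. [9, 10]. A safe region also bounds the rank of the solution (see the discussion in [19]), but the resulting factorized problem [4] is nonconvex. Garber [11] shows that low-rank projections suffice near a solution. The $\mathcal U$-Lagrangian [15] is a convex reduced model, defined from an exact primal-dual pair.

The work closest to our positive result is by Wang and Kılınç-Karzan [21]. They turn a semidefinite program into a small strongly convex problem by restricting the multipliers to a compact set, and we borrow that device. They assume strict complementarity, and that the block $W_{11}$ of the solution is *known in advance* and positive definite. No such block is known in a regularized problem. We remove both assumptions by making $W_{11}$ a variable and proving joint convexity. The underlying property of the Schur complement is classical [1], and the associated Nyström formula is used for sketching in [22].

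Galois theory was used to rule out exact optimization algorithms by Bajaj [3], and Duff [6] develops a complexity measure from it. Nie et al. [18] compute the algebraic degree of semidefinite programming. These works concern computing the whole solution, whereas a screening rule needs only one linear equation. Our method for proving double transitivity follows Harris [12].

## 3 Preliminaries

Let $\mathcal A\subset\mathbb R^N$ be compact, with the origin in its convex hull. Its gauge and support functions are

$$\gamma_{\mathcal A}(x)=\inf\{t\ge0\mid x\in t\operatorname{conv}\mathcal A\},\qquad \sigma_{\mathcal A}(z)=\max_{a\in\mathcal A}\langle a,z\rangle .$$

▶ **Definition 1** (Quadratic atomic set). The set $\mathcal A$ is quadratic if there is a linear map $\mathcal L$ on the symmetric $d\times d$ matrices such that $\operatorname{conv}\mathcal A=\{\mathcal LW\mid W\succeq0,\ \operatorname{tr}W\le1\}$. In that case

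$$\gamma_{\mathcal A}(x)=\min\{\operatorname{tr}W\mid W\succeq0,\ \mathcal LW=x\}. \tag{1}$$

For the atoms $uu^T$, the map $\mathcal L$ is the identity. For the nuclear norm on $\mathbb R^{m\times n}$, take $d=m+n$ and let $\mathcal LW$ be twice the upper-right $m\times n$ block of $W$. Then

$$\mathcal L^*Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}.$$

▶ **Definition 2** (Nyström map). For $Q\in\mathbb R^{d\times r}$ with orthonormal columns, define

$$\mathcal C=\{C\in\mathbb R^{d\times r}\mid Q^TC=C^TQ\succeq0,\ \ker(Q^TC)\subseteq\ker C\},\qquad \mathcal N(C)=C(Q^TC)^\dagger C^T .$$

▶ **Lemma 3** (Schur complement [1]). *We have $\mathcal C=\{WQ\mid W\succeq0\}$. If $C\in\mathcal C$, then $\mathcal N(C)\succeq0$ and $\mathcal N(C)Q=C$. If $W\succeq0$, then $W-\mathcal N(WQ)$ is positive semidefinite and annihilates $Q$.*

## 4 Problem setting

We consider the three formulations of [9]:

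$$\underset{x}{\text{minimize}}\quad p_1(x):=f(b-Mx)+\lambda\gamma_{\mathcal A}(x),\tag{P$_1$}$$

$$\underset{x}{\text{minimize}}\quad p_2(x):=f(b-Mx)\quad\text{subject to}\quad\gamma_{\mathcal A}(x)\le\tau,\tag{P$_2$}$$

$$\underset{x}{\text{minimize}}\quad p_3(x):=\gamma_{\mathcal A}(x)\quad\text{subject to}\quad f(b-Mx)\le\alpha.\tag{P$_3$}$$

Here $f$ is convex and $L$-smooth, $M:\mathbb R^N\to\mathbb R^\ell$ is linear, and $\nu:=\max_{a\in\mathcal A}\|Ma\|>0$. The dual problems minimize, respectively,

$$\begin{aligned}
d_1(y)&=f^*(y)-\langle b,y\rangle&&\text{over }\sigma_{\mathcal A}(M^*y)\le\lambda,\\
d_2(y)&=f^*(y)-\langle b,y\rangle+\tau\sigma_{\mathcal A}(M^*y),\\
d_3(y,\beta)&=\beta(f^*(y/\beta)+\alpha)-\langle b,y\rangle&&\text{over }\sigma_{\mathcal A}(M^*y)\le1,\ \beta>0.
\end{aligned}$$

As in [9], we assume strong duality, with both optima attained. Write $p^*$ for the optimal value and $y^*$ for the dual solution. For (P$_3$), we also assume that bounds $0<\underline\beta\le\beta^*\le\bar\beta$ are known.

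▶ **Theorem 4** (Dual radius [9, Appendix B]). *If $x$ and $y$ are feasible for (P$_i$) and its dual, then $\|y-y^*\|\le\rho_i$, where*

$$\rho_i^2=2L\,(p_i(x)+d_i(y))\quad(i=1,2),\qquad \rho_3^2=2\bar\beta L\big(p_3(x)+\max\{d_3(y,\underline\beta),d_3(y,\bar\beta)\}\big).$$

Each formulation minimizes $h(b-Mx,\gamma_{\mathcal A}(x))$ for a closed proper convex function $h(w,t)$ that is nondecreasing in $t$. With $\delta$ denoting an indicator function, the three choices are

$$f(w)+\lambda t,\qquad f(w)+\delta_{\{t\le\tau\}},\qquad t+\delta_{\{f(w)\le\alpha\}}.$$

A *multiplier* is a pair $(y^*,\mu^*)$ with

$$\sigma_{\mathcal A}(M^*y^*)\le\mu^*,\qquad \langle b,y^*\rangle-h^*(y^*,\mu^*)=p^*. \tag{2}$$

By strong duality, the dual solution gives a multiplier with $\mu^*=\lambda$, $\sigma_{\mathcal A}(M^*y^*)$, and $1$, respectively.

▶ **Definition 5** (Safe region and clipped loss). A safe region is a compact convex set $R\subset\mathbb R^\ell\times\mathbb R$ with a multiplier in its interior. The clipped loss is

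$$h_R(w,t)=\max_{(y,\mu)\in R}\ \langle y,w\rangle+\mu t-h^*(y,\mu).$$

For example, take (P$_1$) with $f=\frac12\|\cdot\|^2$, and let $R$ be the product of the ball $\mathbb B(y,\rho)$ and an interval around $\lambda$. The clipped loss is then a shifted Huber function:

$$h_R(w,t)=\tfrac12\|w\|^2-\tfrac12\max\{\|w-y\|-\rho,0\}^2+\lambda t .$$

▶ **Lemma 6** (Clipping is exact). *If $\gamma_{\mathcal A}(x)\le t$, then $h_R(b-Mx,t)\ge p^*$. Equality holds if and only if $h(b-Mx,t)=p^*$, and in that case $x$ is optimal.*

## 5 Limitation of subspace screening

A rule that reduces the number of variables by discarding atoms must produce a proper subspace that contains the solution. We show that this cannot be done even for

$$\underset{X\in\mathbb R^{m\times n}}{\text{minimize}}\quad\tfrac12\|b-MX\|^2+\lambda\|X\|_* . \tag{3}$$

The claim depends on the operator, because one SVD solves (3) when $M$ is the identity. We therefore consider almost all data, and allow the rule unlimited use of exact SVDs. Fix a countable algebraically closed field $\mathbb K\subset\mathbb C$ that contains the constants used by the rule.

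▶ **Definition 7** (Numbers available to a rule). Given $(M,b,\lambda)$ and an integer $D$, let $\Omega_D$ be the smallest subfield of $\mathbb C$ that

a) contains $\lambda$ and every number algebraic over $\mathbb K(M,b)$;

b) contains the roots of every nonzero polynomial over $\Omega_D$ of degree less than $D$.

This field contains the results of any finite sequence of arithmetic operations, square roots, and exact eigenvalue or singular-value decompositions of order less than $D$, with arbitrary branching. (Bases of eigenspaces are chosen by elimination and normalization.) In particular, it contains all iterates and search directions of the conditional-gradient and proximal-gradient methods. By (a), it also contains exact primal and dual solutions for every regularization parameter that is fixed in advance or computed algebraically from $(M,b)$.

▶ **Theorem 8** (No direction can be discarded). *Let $1\le r<\min\{m,n\}$, and suppose that*

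$$\ell\ge r(m+n-r)\qquad\text{and}\qquad\binom{m+n-2r}{m-r}\ge(m+n)^4. \tag{4}$$

*There is an integer*

$$D\ \ge\ 2^r\binom{m+n-2r}{m-r}\ \ge\ 2^{\min\{m,n\}},$$

*depending only on $m,n,r,\ell$, such that the following holds for Lebesgue-almost every $(M,b,\lambda)$ with $\lambda>0$, and for every rank-$r$ solution $X^*$ of (3).*

a) *If $\Lambda\in\Omega_D^{m\times n}$ and $\langle\Lambda,X^*\rangle\in\Omega_D$, then $\Lambda=0$. Thus no proper affine subspace defined over $\Omega_D$ contains $X^*$.*

b) *All entries of $X^*$ belong to $\Omega_{D+1}$.*

The first condition in (4) asks for as many observations as a rank-$r$ matrix has degrees of freedom. The second holds whenever $r\le\min\{m,n\}-4\log_2(m+n)$. The data with a rank-$r$ solution have nonempty interior (Appendix A.1), so the statement is not vacuous.

Part (a) says more than that a certificate is hard to find: every nontrivial linear equation that the rule can write down is false at $X^*$. Part (b) shows that the threshold $D$ is sharp. The first degree at which one direction can be discarded already suffices to solve the problem.

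## 6 The Schur-complement safe-screening rule

Theorem 8 shows that an exact reduction must be nonlinear. The next theorem shows that it can still be convex.

▶ **Theorem 9** (Schur-complement screening). *Let $\mathcal A$ be quadratic, let $R$ be a safe region, and let $Q\in\mathbb R^{d\times r}$ have orthonormal columns. Suppose that for some $\eta>0$,*

$$u^T(\mu I-\mathcal L^*M^*y)u\ge\eta\|u\|^2\qquad\text{whenever } Q^Tu=0\ \text{ and }\ (y,\mu)\in R\cap\operatorname{dom}h^*. \tag{5}$$

*Define $\varphi(C)=h_R\big(b-M\mathcal L\mathcal N(C),\ \operatorname{tr}\mathcal N(C)\big)$.*

a) *The set $\mathcal C$ is a convex cone of dimension $dr-r(r-1)/2$, and $\varphi$ is convex on $\mathcal C$.*

b) *The minimum of $\varphi$ is $p^*$. The solutions of the original problem are exactly the points $\mathcal L\mathcal N(C)$ for which $C$ minimizes $\varphi$.*

c) *The function $\psi(A)=\min\{\varphi(C)\mid C\in\mathcal C,\ Q^TC=A\}$ is convex on the $r\times r$ positive semidefinite cone. For every such $A$, singular or not, $\psi(A)$ is the value of an unconstrained $2\eta$-strongly convex problem in $(d-r)r$ variables.*

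The proof uses only the general properties of $h$ listed in Section 4. It therefore also covers semidefinite programs with equality constraints, whenever a safe region is available. The inner problem in (c) corresponds to the problem of [21], where $A$ must be known.

### 6.1 Exact reduction with a partial SVD

For the nuclear norm, condition (5) becomes the usual gap test, applied to singular values.

▶ **Theorem 10** (Gap-based rule for the nuclear norm). *Let $x$ and $y$ be feasible for (P$_i$) and its dual. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M^*y$, and let $U_r,V_r$ hold its leading $r<\min\{m,n\}$ singular vectors. Suppose that, for $i=1,2,3$ respectively,*

$$\sigma_{r+1}<\lambda-\nu\rho_1,\qquad\sigma_{r+1}<\sigma_1-2\nu\rho_2,\qquad\sigma_{r+1}<1-\nu\rho_3. \tag{6}$$

*Choose $\rho>\rho_i$ for which the inequality still holds. Let $R=\mathbb B(y,\rho)\times[\mu_0-\nu\rho,\mu_0+\nu\rho]$, where $\mu_0=\lambda,\sigma_1,1$, respectively. Then*

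$$\begin{aligned}
\underset{C_1\in\mathbb R^{m\times r},\ C_2\in\mathbb R^{n\times r}}{\text{minimize}}\quad&h_R\Big(b-M(C_1A^\dagger C_2^T),\ \tfrac12\operatorname{tr}\big(A^\dagger(C_1^TC_1+C_2^TC_2)\big)\Big)\\
\text{subject to}\quad&A:=\tfrac12(U_r^TC_1+V_r^TC_2),\quad A=A^T\succeq0,\\
&\ker A\subseteq\ker C_1\cap\ker C_2
\end{aligned}\tag{7}$$

*is a convex problem with value $p^*$. The solutions of (P$_i$) are exactly the matrices $C_1A^\dagger C_2^T$ formed from its minimizers. For (P$_1$), the functions $h_R$ and $h$ agree at every point where the objective of (7) is below $p^*+(\rho-\rho_1)^2/(2L)$.*

The only semidefinite constraint in (7) has order $r$. Evaluating its objective takes one application of $M$ to a factored rank-$r$ matrix, one evaluation of $h_R$, and $O((m+n)r^2)$ further operations.

The error bound of [9, Proposition 10] is informative when $\epsilon_i<\sigma_1-\sigma_{r+1}$, where $\epsilon_1=\nu\rho_1$ and $\epsilon_i=2\nu\rho_i$ for $i=2,3$. By dual feasibility, this condition implies (6). Hence, whenever that bound gives an approximate reduction, the same partial SVD gives an exact one.

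▶ **Example 11** (The counterexample of Fan et al.). Example 8 of [9] is (P$_2$) with $f=\frac12\|\cdot\|_F^2$, $M=I$, $\tau=1$, and $b=0.1I+1.9uu^T$, where $u=\sqrt{1-\epsilon}\,e_1+\sqrt\epsilon\,e_n$. The dual estimate is $y=\operatorname{diag}(1,0.1,\dots,0.1)$, with singular vectors $e_1,\dots,e_n$. Every proper truncation of this SVD loses the solution $uu^T$.

At $x=e_1e_1^T$ the gap is $1.9^2\epsilon$, so (6) holds with $r=1$ for all $\epsilon\le1/40$. Problem (7) has $2n$ variables. It is solved by $C_1=C_2=\sqrt{1-\epsilon}\,u$, which returns $uu^T$ exactly. ◀

Let $r^*$ be the number of singular values of $M^*y^*$ equal to $\mu^*$, and assume $r^*<\min\{m,n\}$. Under strict complementarity, $r^*$ is the largest rank of a solution.

▶ **Proposition 12** (Size of the reduced problem).

a) *Along any sequence of feasible pairs with $\rho_i\to0$, the least $r$ satisfying (6) is eventually $r^*$.*

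b) *Consider (3) with $M$ injective, and any ball with $y^*$ in its interior. As $b$ ranges over the data whose dual solution lies in that ball, the primal solutions cover a manifold of dimension $r^*(m+n-r^*)$.*

A locally Lipschitz parametrization that depends on $b$ only through a safe ball therefore needs $r^*(m+n-r^*)$ variables in general. After finitely many iterations, (7) exceeds this count by only $r^*(r^*+1)/2$.

### 6.2 Continuous dictionaries

Let $\mathcal A=\{a(\theta)\mid\theta\in\Theta\}\cup\{0\}$, where $\Theta\subset\mathbb R^q$ is compact and $a$ is continuous. Here the analogue of discarding a Schur complement is to merge nearby atoms at their barycenter.

▶ **Proposition 13** (Barycentric screening). *Let $R$ be a safe region, and let $\Theta_1,\dots,\Theta_s\subseteq\Theta$ be compact convex sets that cover the parameters in the support of a solution. Suppose that $\theta\mapsto\langle M^*y,a(\theta)\rangle$ is concave on each $\Theta_j$ for every $(y,\mu)\in R$. Then*

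$$\underset{c_j\ge0,\ w_j\in c_j\Theta_j}{\text{minimize}}\quad h_R\Big(b-M\sum_jc_ja(w_j/c_j),\ \sum_jc_j\Big)$$

*is a convex problem in $s(q+1)$ variables with value $p^*$. Each minimizer gives a solution $\sum_jc_ja(w_j/c_j)$. Terms with $c_j=0$ are read as zero.*

By [9, Theorem 5], it suffices for the sets to cover the atoms that survive gap screening. Suppose that $a$ is $C^2$, and that the maximizers of $\langle M^*y^*,a(\cdot)\rangle$ are interior and nondegenerate. Then small balls around them satisfy the hypotheses once $R$ is small enough. Continuous basis pursuit [7] uses similar variables, but approximates the atoms.

## 7 Conclusion

For generic data, nuclear-norm problems cannot be screened by discarding directions, whichever finite algebraic procedure proposes them. They can be screened exactly by discarding a Schur complement. The certificate is the duality gap together with a partial SVD, and the result is a convex problem of nearly minimal dimension.

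Two questions remain. Theorem 8 does not address structured operators, such as the sampling operator of matrix completion. We have also not studied which solvers perform best on (7) in practice.

# Appendix

## A Proof of Theorem 8

The solution is one of finitely many complex critical points. We show that these points remain conjugate over $\Omega_D$, and that they affinely span the whole space. A linear equation over $\Omega_D$ that holds at one of them must then be trivial.

Throughout, $N=mn$ and $k=r(m+n-r)$. The form $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ is extended bilinearly to complex matrices. Condition (4) implies $m-r\ge3$ and $n-r\ge3$.

### A.1 Critical points

Let $\mathcal V$ be the variety of complex $m\times n$ matrices of rank at most $r$. It is irreducible of dimension $k$. Its degree is [13, Example 19.10]

$$D_0=\prod_{i=0}^{m-r-1}\frac{\binom{n+i}{r}}{\binom{r+i}{r}}\ \ge\ \prod_{i=0}^{m-r-1}\frac{n-r+i+1}{i+1}=\binom{m+n-2r}{m-r}. \tag{8}$$

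Consider complex triples $(U,\Sigma,V)$ with $U^TU=V^TV=I_r$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, where the $\sigma_i^2$ are nonzero and distinct. They form a smooth irreducible variety, since the connected group $\mathrm{SO}_m\times\mathrm{SO}_n$ is transitive on the pairs $(U,V)$. Let $\mathcal B$ be its quotient by the finite group that permutes the indices and changes the signs of the pairs $(u_i,v_i)$. This action is free, so $\mathcal B$ is smooth and irreducible of dimension $k$.

A point $\chi\in\mathcal B$ has coordinates

$$X=U\Sigma V^T,\qquad G=UV^T,\qquad t=\operatorname{tr}\Sigma,$$

and is determined by $(X,G)$. The map $\chi\mapsto X$ is an unramified $2^r$-fold cover of the open set $\mathcal V^\circ\subset\mathcal V$ on which $X^TX$ has $r$ distinct nonzero eigenvalues. We identify the tangent space at $\chi$ with

$$T=\{UB+CV^T\mid B\in\mathbb C^{r\times n},\ C\in\mathbb C^{m\times r}\}.$$

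The bilinear form is nondegenerate on $T$, because $T$ is the range of the self-adjoint idempotent $Z\mapsto Z-(I-UU^T)Z(I-VV^T)$. Also $dt=\langle G,dX\rangle$.

Let $\zeta=(M,b,\lambda)$ range over $\mathcal Z=\mathbb C^{\ell N+\ell+1}$. A point $\chi$ is critical for $\frac12\langle b-MX,b-MX\rangle+\lambda t$ exactly when

$$y^TM\xi=\lambda\langle G,\xi\rangle\quad\forall\xi\in T,\qquad y:=b-MX. \tag{9}$$

It is *nondegenerate* if the Hessian is invertible. If $\lambda\ne0$, then $y\neq0$, because $G\in T$ and $\langle G,G\rangle=r$.

Given $(\chi,\lambda,y)$ with $y\ne0$, condition (9) consists of $k$ independent affine equations in $M$, and $b=y+MX$. The pairs $(\chi,\zeta)$ satisfying (9) with $\lambda\neq0$ thus form an irreducible variety of dimension

$$k+1+\ell+(\ell N-k)=\dim\mathcal Z.$$

Call $\zeta$ *generic* if its entries are algebraically independent over $\mathbb K$. Almost every real $\zeta$ is generic. Any two generic points are related by a field isomorphism, so algebraic properties pass from one to another.

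By the dimension count, a generic $\zeta$ has a finite number $D$ of critical points, all conjugate over $\mathbb F=\mathbb K(\zeta)$. Section A.3 shows that $D>0$. Let $\mathbb E$ be the field they generate over $\mathbb F$, and let $\Gamma=\operatorname{Gal}(\mathbb E/\mathbb F)$, viewed as a group of permutations of the critical points.

Every real rank-$r$ solution of (3) satisfies (9), with $G$ its polar factor. The real rank-$r$ matrices with a repeated nonzero singular value form a semialgebraic set of dimension less than $k$. The same count shows that they solve (3) only for a null set of data. Hence, for almost every $\zeta$, a rank-$r$ solution is one of the $D$ critical points.

Such solutions occur on an open set of data. Take a real $\chi$ with $\Sigma\succ0$. Let the rows of $M$ be an orthonormal basis of the real tangent space, padded with zeros, and let $b=M(X+\lambda G)$. Then $M^*y=\lambda G$. The Hessian is positive definite, since $\|\cdot\|_*-\langle G,\cdot\rangle$ is minimized at $X$. The critical point therefore persists under small real perturbations of the data. It remains a solution, because $M^*y-\lambda G$ stays small and orthogonal to $T$.

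### A.2 Double transitivity

▶ **Lemma 14.** *For $\lambda\neq0$, distinct critical points have distinct matrices $X$. The group $\Gamma$ is doubly transitive.*

**Proof.** Let $\chi_1\ne\chi_2$ be critical for the same data. If $X_1=X_2$, then (9) shows that $G_1-G_2\in T$ is orthogonal to $T$. This forces $G_1=G_2$, a contradiction. Hence $\Delta:=X_2-X_1\neq0$.

Consider the variety of all such triples $(\chi_1,\chi_2,\zeta)$ with $\lambda\ne0$. We show that it has exactly one component of dimension $\dim\mathcal Z$ and none of larger dimension. Every triple with $\zeta$ generic is then a generic point of that component. It follows that any two ordered pairs of distinct critical points are conjugate over $\mathbb F$.

Replace $b$ by the residuals $y_1,y_2$, both of which are nonzero. For fixed $(\chi_1,\chi_2,\lambda,y_1,y_2)$, the conditions on $M$ are the affine equations

$$M\Delta=y_1-y_2,\qquad y_i^TM\xi=\lambda\langle G_i,\xi\rangle\quad(\xi\in T_i,\ i=1,2). \tag{10}$$

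Their rank is the dimension of $\mathbb C^\ell\otimes\Delta+y_1\otimes T_1+y_2\otimes T_2$. Let $e$ be the number of indices $i$ with $\Delta\in T_i$. Reduce modulo $\mathbb C^\ell\otimes\Delta$, and note that $\Delta\in T_1+T_2$. The rank is then seen to be

$$\begin{cases}\ell+2k-e&\text{if $y_1,y_2$ are independent,}\\ \ell+\dim(T_1+T_2)-1&\text{otherwise.}\end{cases}$$

*Case 1: independent residuals and $e=0$.* The system has full rank. This part is an affine bundle over a nonempty open subset of $\mathcal B^2\times\mathbb C\times\mathbb C^{2\ell}$. It is irreducible, of dimension

$$(2k+1+2\ell)+(\ell N-\ell-2k)=\dim\mathcal Z.$$

*Case 2: independent residuals and $e\ge1$.* Here $X_2\in T_1$ or $X_1\in T_2$. Since $\mathcal V$ spans $\mathbb C^N$, the pair $(\chi_1,\chi_2)$ lies in a set of dimension at most $2k-1$. For each $i$ with $\Delta\in T_i$, solvability of (10) requires

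$$y_i^T(y_1-y_2)=\lambda\langle G_i,\Delta\rangle.$$

In the coordinates $y_1$ and $z=y_1-y_2\ne0$, the two left sides are $y_1^Tz$ and $y_1^Tz-z^Tz$. Their differentials are independent, so the residuals lie in a set of dimension at most $2\ell-e$. The total dimension is at most

$$(2k-1)+1+(2\ell-e)+(\ell N-\ell-2k+e)=\dim\mathcal Z-1.$$

*Case 3: dependent residuals.* The residuals lie in a set of dimension $\ell+1$. Over a set of pairs $(\chi_1,\chi_2)$ of dimension $j$, the total dimension is at most

$$j+\ell N+3-\dim(T_1+T_2).$$

Suppose that the column space of $X_2$ contains a vector $u$ outside that of $X_1$. The matrices $uv^T\in T_2$ span $n-r$ dimensions modulo $T_1$, so $\dim(T_1+T_2)\ge k+3$, while $j\le 2k$. The same holds if the row spaces differ. If both spaces agree, then $j\le k+r^2\le2k-3$ and $\dim(T_1+T_2)=k$. In each case the total is at most $k+\ell N$. This is less than $\dim\mathcal Z$ because $\ell\ge k$. ◀

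### A.3 The Galois group is large

▶ **Lemma 15.** *We have $D\ge2^rD_0$, and $\Gamma$ contains the alternating group $\operatorname{Alt}(D)$.*

**Proof.** We use two published results.

- *Uniform position* [2, Chapter III, §1]. A generic linear section of complementary dimension meets an irreducible complex variety transversally, and its Galois group permutes the intersection points as the full symmetric group. The result is stated there for curves, to which the general case reduces by Bertini's theorem.
- *Orders of doubly transitive groups* [16, Theorem 1.1]. A doubly transitive group of degree $D>24$ that does not contain $\operatorname{Alt}(D)$ has order less than $D^{1+\log_2D}$.

Treat the entries of $\zeta$ as indeterminates. Let $\zeta'=(M',b')$ consist of the first $k$ rows of $(M,b)$. Let $\zeta''$ consist of the other rows and $\lambda$, and put $\mathbb F'=\mathbb K(\zeta')$.

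The space $\{M'X=b'\}$ meets $\mathcal V$ transversally in $D_0$ points, all in $\mathcal V^\circ$. The $2^rD_0$ points of $\mathcal B$ above them are critical when $\zeta''=0$. Their Hessians are the forms $\langle M'\xi,M'\xi\rangle$ on $T$, which are nondegenerate by transversality. By the formal implicit function theorem, each extends uniquely to a critical point with coordinates in $\overline{\mathbb F'}[[\zeta'']]$. Thus $D\ge2^rD_0$.

An automorphism of $\overline{\mathbb F'}$ over $\mathbb F'$ acts on the coefficients of these series. It fixes $\mathbb F$ and, by uniqueness, permutes the series as it permutes their constant terms. Each such permutation therefore extends to an element of $\Gamma$. Uniform position now gives $|\Gamma|\ge D_0!$.

For an upper bound on $D$, put $Z=M^*(b-M(U\Sigma V^T))$. Each critical point comes from an isolated solution of

$$U^TU=V^TV=I,\qquad ZV=\lambda U,\qquad Z^TU=\lambda V.$$

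These equations have degree at most four in $r(m+n+1)$ unknowns. Bézout's inequality gives $D\le4^{r(m+n+1)}$. Since $2r\le m+n-6$, it follows that $1+\log_2D\le(m+n)^2$. By (4) and (8),

$$D^{1+\log_2D}\le2^{(m+n)^4}\le2^{D_0}<D_0!\le|\Gamma|.$$

Lemma 14 and the order bound complete the proof. ◀

### A.4 The critical points span

▶ **Lemma 16.** *For generic $\zeta$, the matrices $X$ of the critical points affinely span $\mathbb C^{m\times n}$.*

**Proof.** It suffices to find one instance whose nondegenerate critical points span. Those points persist, and still span, for nearby generic data.

Call two cells $(i,j)$ of an $m\times n$ array equivalent if they differ by an integer multiple of $(r,-r)$. There are $mn-(m-r)(n-r)=k$ classes. Given weights $\omega_{ij}$, let $MX$ list the sums of $\omega_{ij}X_{ij}$ over the classes, padded with $\ell-k$ zeros. Take $b=0$ and $\lambda=1$.

Choose sets $I$ and $J$ of $r$ consecutive row and column indices, a bijection $\pi:I\to J$, and signs $s_i$. Define $\chi$ by

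$$u_i=e_i,\qquad v_i=s_ie_{\pi(i)},\qquad\sigma_i=-\omega_{i\pi(i)}^{-2}\qquad(i\in I), \tag{11}$$

where the weights are such that the $\sigma_i^2$ are defined and distinct.

The space $T$ consists of the matrices supported on the cross $\{(i,j)\mid i\in I\text{ or }j\in J\}$. Each cell of $I\times J$ is the only member of its class in this cross. Therefore $M^*y=-M^*MX$ equals $s_i$ at $(i,\pi(i))$ and vanishes on the rest of the cross. It agrees there with $G$, so $\chi$ is critical.

The determinant of the Hessian at $\chi$ is a rational function of the weights. To see that it is not identically zero, set the weights outside $I\times J$ to zero. After permutations and sign changes, use the chart

$$X=\begin{bmatrix}\Sigma+A&B\\C&C(\Sigma+A)^{-1}B\end{bmatrix}.$$

Second-order perturbation of the simple eigenvalues $\sigma_i$ of $\mathcal L^*X$ gives the expansion of $t$. The quadratic part of the objective is then

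$$\frac12\sum_{i,j}\omega_{ij}^2A_{ij}^2+\sum_{i<j}\frac{(A_{ij}-A_{ji})^2}{2(\sigma_i+\sigma_j)}+\frac12\operatorname{tr}\big(\Sigma^{-1}(BB^T+C^TC)\big). \tag{12}$$

This form is nondegenerate when the off-diagonal weights in the block are large.

For general weights, the finitely many points (11) are thus all nondegenerate. Changing one sign $s_i$ changes $X$ by a nonzero multiple of $e_ie_{\pi(i)}^T$. Every cell arises as some $(i,\pi(i))$, so the points affinely span. ◀

### A.5 Other regularization parameters do not help

Let $\mathbb F^+=\overline{\mathbb K(M,b)}(\lambda)$, the field generated by the numbers in Definition 7(a).

▶ **Lemma 17.** *The field $\mathbb E$ is not contained in $\mathbb F^+$.*

**Proof.** Suppose that it is. For generic $(M,b)$, the critical points are then rational functions of $\lambda$, with degrees bounded independently of $(M,b)$. A locally uniform limit of rational functions of bounded degree is rational, as one sees by normalizing the coefficients and passing to a subsequence. Hence the holomorphic branch through any nondegenerate critical point is rational in $\lambda$ for *every* nearby $(M,b)$. We exhibit a branch that is not.

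Use the instance that led to (12), with $I=J=\{1,\dots,r\}$, $\pi$ the identity, all signs positive, and $\omega_{11}=1$. In addition, set $\omega_{r+1,1}^2=2$. The Hessian entry for that cell changes from $-1$ to $1$, so the critical point remains nondegenerate. Now perturb $b$ so that $M^*b$ has small nonzero entries $c_1,c_2$ in cells $(1,1)$ and $(r+1,1)$, and zeros elsewhere.

Each class contains at most one nonzero weight. The objective is therefore invariant under changing the sign of a row beyond $r+1$, of a column beyond $r$, or of row and column $i$ together for $2\le i\le r$. These changes fix the original critical point, so by uniqueness they fix the branch.

It follows that $X$ is supported on the first $r$ diagonal cells and on $(r+1,1)$. Put $x_1=X_{11}$ and $x_2=X_{r+1,1}$, so that $\sigma_1^2=x_1^2+x_2^2$. With $s=\lambda/\sigma_1$, stationarity gives

$$(1+s)x_1=c_1,\qquad(2+s)x_2=c_2,$$

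and hence

$$\lambda^2=s^2\left(\frac{c_1^2}{(1+s)^2}+\frac{c_2^2}{(2+s)^2}\right).$$

The right side is a rational function of degree four in $s$. If $x_1$ were rational in $\lambda$, then $s=c_1/x_1-1$ would be too. Degrees multiply under composition, so we would have $2=4\deg s$, which is impossible. ◀

### A.6 Completion of the proof

The lower bound on $D$ follows from (8) and Lemma 15.

The extension $\mathbb F^+/\mathbb F$ is Galois. Thus $\operatorname{Gal}(\mathbb E\mathbb F^+/\mathbb F^+)$ is a normal subgroup of $\Gamma$, and it is nontrivial by Lemma 17. Since $D\ge5$, every nontrivial normal subgroup of the alternating or symmetric group contains $\operatorname{Alt}(D)$. By Lemma 15, this subgroup contains $\operatorname{Alt}(D)$.

Now let $\mathbb F_1\supseteq\mathbb F^+$ be any field with $\operatorname{Gal}(\mathbb E\mathbb F_1/\mathbb F_1)\supseteq\operatorname{Alt}(D)$. Let $\mathbb F_2$ be the splitting field over $\mathbb F_1$ of a polynomial of degree less than $D$. Then $\operatorname{Gal}(\mathbb E\mathbb F_2/\mathbb F_2)$ is a normal subgroup of index at most $(D-1)!<D!/2$. It is nontrivial, so it again contains $\operatorname{Alt}(D)$.

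Suppose that $\langle\Lambda,X^*\rangle=c$, where $c$ and the entries of $\Lambda$ lie in $\Omega_D$. These finitely many numbers lie in a finite tower of such splitting fields over $\mathbb F^+$. By induction, the Galois group over the top of the tower is transitive on the critical points. The equation therefore holds at all of them, and Lemma 16 gives $\Lambda=0$. This proves (a).

By Lemma 14, $X^*$ has exactly $D$ conjugates over $\mathbb F$. By the primitive element theorem, its entries lie in the field generated over $\mathbb F$ by one root of a polynomial of degree $D$. This proves (b). ◀

## B Proofs of Lemmas 3 and 6

**Proof of Lemma 3.** Let $C\in\mathcal C$ and $A=Q^TC$. Then $\mathcal N(C)\succeq0$, and $\mathcal N(C)Q=CA^\dagger A=C$ by the kernel condition.

Conversely, let $W=B^TB$. Then $Q^TWQ=(BQ)^T(BQ)$ has kernel $\ker(BQ)\subseteq\ker(WQ)$, so $WQ\in\mathcal C$. If $\Pi$ is the orthogonal projector onto the range of $BQ$, then $\mathcal N(WQ)=B^T\Pi B$. The difference $B^T(I-\Pi)B$ is positive semidefinite and annihilates $Q$. ◀

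**Proof of Lemma 6.** Evaluate the maximum defining $h_R$ at the multiplier in the interior of $R$. By (2),

$$h(b-Mx,t)\ \ge\ h_R(b-Mx,t)\ \ge\ p^*+\mu^*t-\langle M^*y^*,x\rangle\ \ge\ p^*.$$

Thus $h=p^*$ implies $h_R=p^*$. Conversely, if $h_R=p^*$, then the maximum over $R$ is attained at an interior point. The function being maximized is concave, so this is its global maximum, and $h_R=h^{**}=h$ at $(b-Mx,t)$. Finally, $h$ is nondecreasing in $t$, so $x$ is optimal. ◀

## C Proof of Theorem 9

Put $S(y,\mu)=\mu I-\mathcal L^*M^*y$, and define the convex function

$$\Phi(W)=h_R(b-M\mathcal LW,\operatorname{tr}W)=\max_{(y,\mu)\in R}\ \langle b,y\rangle-h^*(y,\mu)+\langle S(y,\mu),W\rangle. \tag{13}$$

Let $W\succeq0$ and $W'=W-\mathcal N(WQ)$. By Lemma 3, $W'$ is a sum of matrices $uu^T$ with $Q^Tu=0$. Condition (5) gives $\langle S(y,\mu),W'\rangle\ge\eta\operatorname{tr}W'$ on $R\cap\operatorname{dom}h^*$. Hence

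$$\Phi(W)\ge\varphi(WQ)+\eta\operatorname{tr}W'. \tag{14}$$

a) The set $\mathcal C$ is a linear image of the positive semidefinite cone. It has nonempty interior in the space $\{C\mid Q^TC=C^TQ\}$, which has the stated dimension. By (14) and Lemma 3,

$$\varphi(C)=\min\{\Phi(W)\mid W\succeq0,\ WQ=C\}.$$

A partial minimum of a convex function is convex.

b) By (1) and Lemma 6, $\varphi\ge p^*$, and $\varphi(C)=p^*$ implies that $\mathcal L\mathcal N(C)$ is optimal. Conversely, let $x^*$ be optimal. Choose $W\succeq0$ with $\mathcal LW=x^*$ and $\operatorname{tr}W=\gamma_{\mathcal A}(x^*)$. Lemma 6 gives $\Phi(W)=p^*$. Then (14) forces $\varphi(WQ)=p^*$ and $W'=0$, so $x^*=\mathcal L\mathcal N(WQ)$.

c) Convexity again follows by partial minimization. We claim that

$$\psi(A)=\min\big\{\Phi(YY^T)\mid Y=QA^{1/2}+H,\ Q^TH=0\big\}.$$

If $C\in\mathcal C$ and $Q^TC=A$, then $Y=C(A^\dagger)^{1/2}$ has this form, and $YY^T=\mathcal N(C)$. Conversely, for any such $Y$, the matrix $C=YY^TQ$ satisfies $Q^TC=A$ and $\varphi(C)\le\Phi(YY^T)$. This proves the claim.

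Each finite term of (13) is quadratic in $H$, with quadratic part $\langle H,S(y,\mu)H\rangle\ge\eta\|H\|_F^2$. Their maximum is therefore $2\eta$-strongly convex on the subspace $Q^TH=0$, and the minimum is attained. ◀

## D Proofs of Theorem 10 and Proposition 12

**Proof of Theorem 10.** For every $y'$, we have $\|M^*(y'-y)\|_2\le\nu\|y'-y\|$. By Theorem 4 and $\rho>\rho_i$, the multiplier lies in the interior of $R$.

Take

$$Q=\frac1{\sqrt2}\begin{bmatrix}U_r\\V_r\end{bmatrix}.$$

Its columns are eigenvectors of $\mathcal L^*M^*y$ for $\sigma_1,\dots,\sigma_r$, and the remaining eigenvalues are at most $\sigma_{r+1}$. Hence, for $Q^Tu=0$ and $y'\in\mathbb B(y,\rho)$,

$$u^T(\mathcal L^*M^*y')u\le(\sigma_{r+1}+\nu\rho)\|u\|^2 .$$

On $R\cap\operatorname{dom}h^*$ we have $\mu=\lambda$, $\mu\ge\sigma_1-\nu\rho$, and $\mu=1$ in the three formulations. The choice of $\rho$ therefore gives (5). Problem (7) is the problem of Theorem 9 with

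$$C=\frac1{\sqrt2}\begin{bmatrix}C_1\\C_2\end{bmatrix}.$$

For the last claim, let $(y',\lambda)$ attain the maximum defining $\varphi(C)$. Since $f^*$ is $(1/L)$-strongly convex, comparison with $(y^*,\lambda)$ gives

$$\varphi(C)\ge p^*+\frac{\|y'-y^*\|^2}{2L}.$$

Below the stated level, this implies $\|y'-y\|<\rho$. The maximizer is then interior, so $h_R=h$ at that point. ◀

**Proof of Proposition 12.** a) By Theorem 4, $y\to y^*$. For $r=r^*$, the right side of (6) tends to $\mu^*$ and the left side tends to a smaller number. The test therefore eventually holds. Conversely, (6) and Weyl's inequality imply $\sigma_{r+1}(M^*y^*)<\mu^*$, so $r\ge r^*$.

b) Let $Z^*=M^*y^*$, and let $U_*,V_*$ hold its singular vectors for the singular value $\lambda$. Let $X$ be any matrix of rank $r^*$ near $U_*V_*^T$, with polar factor $G$. Then

$$Z=\lambda G+(I-GG^T)Z^*(I-G^TG)$$

belongs to $\lambda\,\partial\|X\|_*$ and is near $Z^*$. Since $M^*$ is surjective, $Z=M^*y'$ for some $y'$ in the given ball. The pair $(X,y')$ is primal-dual optimal for the data $b'=MX+y'$. These matrices $X$ form an open subset of the manifold of rank-$r^*$ matrices. ◀

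## E Proof of Proposition 13

The objective equals

$$\max_{(y,\mu)\in R}\ \langle b,y\rangle-h^*(y,\mu)+\sum_jc_j\big(\mu-\langle M^*y,a(w_j/c_j)\rangle\big).$$

Each summand is the perspective of a convex function on $\Theta_j$, so the objective is convex. By Lemma 6, it is at least $p^*$, and any point attaining $p^*$ gives a solution.

Let $x^*=\sum_i\alpha_ia(\theta_i)$ be a solution with $\alpha_i>0$, $\sum_i\alpha_i=\gamma_{\mathcal A}(x^*)$, and every $\theta_i$ covered. Assign each $\theta_i$ to a set $\Theta_j$ that contains it. Let $c_j$ and $w_j$ be the sums of $\alpha_i$ and $\alpha_i\theta_i$ over the indices assigned to $\Theta_j$.

By Jensen's inequality, this replacement does not increase the expression inside the maximum for any $(y,\mu)\in R$. The objective at $(c,w)$ is thus at most $h_R(b-Mx^*,\gamma_{\mathcal A}(x^*))=p^*$. ◀
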